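\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\dist}{\mathop{\rm dist}}
\newcommand{\Proof}{\noindent{\bf Proof.} }
\newcommand{\EndProof}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\LARGE PSEUDORANDOM COLLAPSE BETRAYS ITSELF}

\vspace{0.4cm}
{\large Polynomial-Time Tests for Short and Fast\\ Collapse Laws of Finite Resolution}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Schmidhuber proposed that a short and fast program selects the outcomes of
quantum measurements. He left open whether observers could expose such a
program in reasonable time, and whether it could protect itself against them.
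We answer both questions for observers who have an ideal quantum computer, in a
universe where collapse occurs only at measurements. Suppose the program
occupies $n$ bits including its memory, takes $\tau$ steps per outcome, sees
the state only through correlations of at most $b$ qubits rounded to at most
$b$ digits, and avoids outcomes of Born probability below $2^{-b}$. Given only
these bounds, and settings chosen independently of the program, an experiment
of size polynomial in $n,b,\tau$ finds, with high probability, an $n$-bit
program that reproduces at least $4n$ of its own outcomes. Under the Born rule
this is exponentially unlikely. No complexity assumption is used, and
cryptographically secure generators are not exempt, because the collapse itself
performs the search. The same observers can compute every $\#P$ function in
expected polynomial time. They can also signal over any distance if the program
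handles the sender's measurements first. For the usual rule that compares Born
probabilities with pseudorandom thresholds, $257n$ measurements suffice for
detection, provided the thresholds pass two elementary statistical tests.
\end{abstract}

\noindent{\bf Note:} {\em The basic mechanism can be seen in the short proof of
Theorem \ref{echo}. The main result is Theorem \ref{main}. It depends only on
Sections \ref{prelim} and \ref{general}.}

\tableofcontents

\section{Introduction to Pseudorandom Collapse}

A {\em collapse law} is a rule that decides which outcome a quantum measurement
has. The textbook law is the Born rule, which consumes fresh randomness at
every measurement. In {\em Algorithmic Theories of Everything} \cite{Sch00},
Schmidhuber considers universes in which a pseudorandom generator supplies the
noise behind the collapses. From his speed prior he concludes that our own
universe probably has a generator that is both short and fast, and he
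recommends looking for it.

\begin{example}[Collapse by thresholds]
\label{ex1}
{\em
A generator expands an $n$-bit key into numbers $u_1,u_2,\ldots$ between 0
and 1. If the $t$-th measurement has Born probability $p_t$ of giving 1, its
outcome is 1 exactly when $u_t<p_t$. This is the standard way to sample
measurements in a computer simulation of a wave function. It is also the most
direct reading of \cite[Example 1.1]{Sch00}.
}
\end{example}

Could the inhabitants of such a universe notice? Section 7.6 of \cite{Sch00}
lists the obstacles. One is search time: Levin's universal search \cite{Lev73}
pays a factor of about $2^n$ to find an $n$-bit program. Another is that the
law might be built so as to frustrate its own discovery. Schmidhuber asks how
far such undetectability is possible in principle.

Cryptography appears to decide the matter against the inhabitants. If the
generator is secure, no efficient analysis of recorded coin tosses can tell
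them from random ones. Kelsey \cite{Kel99} made this point in 1999 by asking
how anybody could notice if all quantum randomness came from a 256-bit seed.
Tsurumaru et al.\ \cite{Tsu23} state it as a no-go theorem for efficient tests
of recorded data.

Inhabitants, however, can do more than record data. They also choose the state
that is to be collapsed.

\begin{example}[Which register is read first?]
\label{ex2}
{\em
Let $G(k)$ be the string of fair coin tosses that key $k$ would produce, and
let $k^*$ be the true key. Prepare
\[
2^{-n/2}\sum_k\ket{k}\ket{G(k)} .
\]
Under the Born rule it makes no difference which register is measured first.
Now measure the {\em second} register in the universe of Example \ref{ex1}.
As long as its qubits behave like fair coins, the outcomes spell out $G(k^*)$.
Each outcome removes from the first register all keys that disagree with it.
If this went on long enough, only $k^*$ would be left, although its weight at
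the start was $2^{-n}$.
}
\end{example}

This is only a heuristic. As keys are removed the qubits cease to be fair, and
the true key may be removed as well. A cleverer law might even watch for such
a drift and change its behavior. We give two rigorous versions. The first keeps
the drift small. The second uses interference to hide it from every law of
finite resolution.

\subsection{Outline of Main Results}

Section \ref{prelim} fixes the model. Throughout, gates are noiseless and
collapse takes place only at measurements, one qubit at a time. We distinguish
threshold laws from the broad class of {\em $(n,b,\tau)$-bounded laws}
(Def.\ \ref{bounded}). The latter are arbitrary $n$-bit programs with memory
and running time $\tau$ per outcome. They may inspect $b$-qubit correlations to
$b$ digits, and they must avoid outcomes of probability below $2^{-b}$. They
need not imitate the Born rule in any other respect.

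Section \ref{threshold} treats threshold laws. Theorem \ref{echo} exposes a
generator with an $n$-bit key by $257n$ measurements, if its thresholds pass
two elementary tests. The gate count is linear in the size of a circuit for the
generator. Theorem \ref{defect} concerns noise that is almost truly random.
If each threshold is uniform and the resulting coin tosses have a known
efficient sampler, then any inverse-polynomial {\em statistical} distance from
fair tosses has an inverse-polynomial effect on an efficient experiment.

Section \ref{general} contains the main result, Theorem \ref{main}. One
experiment of size polynomial in $n,b,\tau$, with independent random settings,
exposes every $(n,b,\tau)$-bounded law with high probability. Its evidence is a
short program for its own outcomes. So no law in this class can defend itself.

Section \ref{physics} shows that under a bounded law such experiments count the
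solutions of any Boolean circuit in expected polynomial time (Theorem
\ref{count}). They also transmit messages without a carrier, if the law treats
the sender first (Theorem \ref{signal}). Neither task requires knowledge of the
program. We then discuss which generators escape, and compare with previous work.

\section{Preliminaries}
\label{prelim}

\subsection{Notation}

Let $B=\{0,1\}$. For a string $x$, $x_t$ is its $t$-th bit and $x_{1:t}$ its
prefix of length $t$. Hamming distance is written $\dist$. The size $|G|$ of a
Boolean circuit $G$ includes its inputs and outputs. The Pauli matrices are
$X,Y,Z$, the Hadamard gate is $H$, and
$\ket{+^m}=2^{-m/2}\sum_{y\in B^m}\ket y$. For $y\in B^m$, $X^y$ flips the
qubits at which $y$ has a 1. A {\em Pauli operator of weight $j$} acts by $X$,
$Y$ or $Z$ on each of $j$ qubits and trivially on the rest. Its expectation in
the current state is $\langle P\rangle$.

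We use Hoeffding's inequality \cite{Hoe63}: a sum of $m$ independent variables
in $[0,1]$ exceeds its mean by $\epsilon m$ or more with probability at most
$e^{-2\epsilon^2m}$, and likewise for deviations downwards.

\subsection{Experiments}

An {\em experiment} takes qubits in state $\ket0$. Under classical control it
applies CNOT gates and one-qubit gates with efficiently computable entries, and
it measures single qubits in the standard basis. Its {\em size} counts gates,
measurements and classical steps. A Boolean circuit $G$ can be evaluated in
superposition, with its work qubits reset, by $O(|G|)$ gates \cite{NC00}. An
experiment may use classical random bits, which we call its {\em settings}.

At a measurement, the collapse law selects an outcome of positive Born
probability. The state is then projected and renormalized. Nothing else
collapses. Hence the state after a given sequence of outcomes is the same under
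all laws. Moreover, the product of the successive Born probabilities of these
outcomes is the usual Born probability of the whole sequence.

\subsection{Threshold Laws and Bounded Laws}

\begin{definition}[Threshold laws]
A threshold law is given by numbers $u_1,u_2,\ldots\in(0,1)$, used as in
Example \ref{ex1} and counted from the first measurement of the experiment.
Its {\em coin string} $g$ has $g_t=1$ if $u_t<1/2$, and $g_t=0$ otherwise.
\end{definition}

Thresholds do not react to the experiment. To model self-defense we let the law
examine the state, remember what it has seen, and respond as it likes. We
divide an experiment into {\em trials}, each with its own qubits and settings.

\begin{definition}[Bounded laws]
\label{bounded}
Let $n,b,\tau$ be positive integers. A law is {\em $(n,b,\tau)$-bounded} if the
following holds in each trial.
\begin{description}
\item[(L1)] At the start of the trial the law is described by a string
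$k^*\in B^n$, which codes a program and its current memory for a fixed
universal machine. The settings of the trial are independent of $k^*$ and of
earlier trials.
\item[(L2)] The program is invoked at each measurement and is told the address
of the measured qubit. It may repeatedly choose a Pauli operator $P$ of weight
at most $b$ on the qubits of the trial, and an integer $0\le j\le b$. It then
receives $\langle P\rangle$ rounded to the nearest multiple of $2^{-j}$, ties
upwards. It has no other input. Within $\tau$ steps it names the outcome. It
keeps its memory for the next measurement.
\item[(L3)] It never names an outcome of Born probability less than $2^{-b}$.
\end{description}
\end{definition}

We call $b$ the {\em resolution}. Nothing is assumed about the origin of $k^*$.
Between trials the rest of the universe may change it arbitrarily, so the
experimenter need not know how often the generator has been called before.

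Example \ref{ex1} is a bounded law if $b\ge2$ and a short, fast program
produces thresholds that are odd multiples of $2^{-b}$. Indeed $u<p$ means
$\langle Z\rangle<1-2u$, which one question with $j=b-2$ decides. A bounded law
may also hash all its answers into its key, or change its behavior as soon as
it finds an unexpected correlation.

\section{Exposing Threshold Laws}
\label{threshold}

\subsection{Algorithm ECHO}

Fix a rational $0<\delta\le1/16$ and put $m=\lceil n/\delta^2\rceil$. Let the
circuit $G:B^n\to B^m$ map each candidate key to the first $m$ bits of its coin
string. The generator need not be known: $G$ may treat $k$ as a program and run
it for a prescribed number of steps.

\begin{quote}
Algorithm {\bf ECHO}:

{\bf 1.} Prepare a key register and $m$ coin qubits in the state
\[
2^{-n/2}\sum_{k\in B^n}\ket k\bigotimes_{t=1}^m
\Big(\sqrt{\tfrac12+\delta}\,\ket{G(k)_t}
+\sqrt{\tfrac12-\delta}\,\ket{1-G(k)_t}\Big).
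\]

{\bf 2.} Measure the coins in order, obtaining $y\in B^m$.

{\bf 3.} Measure the key register, obtaining $k$. Accept if
$\dist(y,G(k))\le4\delta m$.
\end{quote}

\begin{definition}[Regular thresholds]
The thresholds $u_1,\ldots,u_{m+n}$ are {\em regular} if at most $3\delta m$ of
the first $m$ lie in $[\frac12-\delta,\frac12+\delta]$, and
\begin{equation}
\prod_{t=m+1}^{m+n}\min(u_t,1-u_t)\ge e^{-4n}.
\label{reg}
\end{equation}
\end{definition}

Independent uniform thresholds fail the first test with probability at most
$e^{-2n}$, by Hoeffding's inequality. They fail the second with probability at
most $(2\sqrt2/e^2)^n<2^{-n}$, by Markov's inequality, since
$\min(u,1-u)^{-1/2}$ has mean $2\sqrt2$. So a good generator passes both tests
for nearly all keys.

\begin{theorem}
\label{echo}
{\bf ECHO} uses $O(|G|)$ gates, $m+n$ measurements and no settings.
\begin{description}
\item[(a)] Under a threshold law with regular thresholds and $g_{1:m}=G(k^*)$
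for some $k^*$, it accepts, and its output $k$ satisfies
$\dist(G(k),G(k^*))\le7\delta m$.
\item[(b)] Under the Born rule it accepts with probability at most $e^{-18n}$.
\end{description}
\end{theorem}

\Proof For Step 1, put each coin in the state
$\sqrt{1/2+\delta}\,\ket0+\sqrt{1/2-\delta}\,\ket1$ and add $G(k)$ modulo 2.

(a) Whatever the earlier outcomes, the Born probability $p_t$ of coin $t$ is a
weighted average over keys of the values $\frac12\pm\delta$. Hence $y_t=g_t$
whenever $u_t\notin[\frac12-\delta,\frac12+\delta]$. This gives
$\dist(y,G(k^*))\le3\delta m$.

After Step 2 the Born probability $W(k)$ of key $k$ is proportional to
$\rho^{\dist(y,G(k))}$, where
$\rho=(1-2\delta)/(1+2\delta)\le e^{-4\delta}$. So every $k$ with
$\dist(y,G(k))>4\delta m$ has
\[
W(k)\le\frac{W(k)}{W(k^*)}<\rho^{\delta m}\le e^{-4n}.
\]
A threshold $u$ always selects an outcome of probability at least
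$\min(u,1-u)$. By (\ref{reg}), the key obtained in Step 3 therefore has
$W(k)\ge e^{-4n}$. Thus {\bf ECHO} accepts. The triangle inequality gives the
bound $7\delta m$.

(b) Under the Born rule $\dist(y,G(k))$ is binomial with mean
$(\frac12-\delta)m\ge7m/16$. Acceptance requires a value of at most $m/4$.
This has probability at most $e^{-9m/128}$, and $m\ge256n$.
\EndProof

Take $\delta=1/16$, so that there are $257n$ measurements. Then {\bf ECHO}
returns $k^*$ itself unless another key has a coin string within distance
$7m/16$ of the true one. For a random function $G$ the chance of this is at
most $2^ne^{-2n}$. For Kelsey's 256-bit seed the experiment uses 65,536 coins,
and the cryptographic strength of the generator plays no role.

\subsection{How Much Randomness Can Be Saved?}

A universe might mix pseudorandomness with a large supply of true randomness.
For example, other processes might consume an unknown number of generator
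outputs between our measurements. If this interference can be sampled
efficiently, we may regard it as part of a long key. The next theorem allows
keys of any length. It applies even when $m$ tosses are made from $m-1$ random
bits, in which case one can take $\Delta=1/2$.

\begin{theorem}
\label{defect}
Let the thresholds $u_1,\ldots,u_{m+1}$ be random variables independent of the
settings. Let each be uniform on $(0,1)$, with arbitrary dependence among them.
Suppose $g_{1:m}$ has the same distribution $Q$ as the output of a circuit
$G:B^n\to B^m$ on uniform input. Suppose $Q$ has total variation distance at
least $\Delta$ from uniform, where $\Delta$ is a power of $1/2$. From $G$ and
$\Delta$ one can construct $2m$ experiments, of size polynomial in $|G|$ and
$\log(1/\Delta)$, such that the acceptance probability of at least one differs
from its Born value by $\Omega(\Delta^4/m^3)$.
\end{theorem}

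\Proof For $v\in B^t$ let $Q(v)$ be the probability of the prefix $v$, and put
$\Lambda(v)=2^tQ(v)$. Appending a bit at most doubles $\Lambda$. Let $T$ be the
first $t\le m$ with $\Lambda(g_{1:t})\ge4m$, or $\infty$ if there is none. Put
\[
a_s=\Pr[T=s],\qquad a=\sum_{s=1}^ma_s,\qquad
E_s={\mathbb E}\big[\Lambda(g_{1:s})\,1_{T\ge s}\big].
\]

We first show that some $s\in\{1,\ldots,m\}$ satisfies
\begin{equation}
E_s\ge1+\Delta^2/4 .
\label{gain}
\end{equation}
Let $A_s$ be the set of $v\in B^s$ all of whose prefixes, including $v$, have
$\Lambda<4m$. Then $Q(A_s)\ge1-a$. Put
$V_s=2^{-s}\sum_{v\in A_s}(\Lambda(v)-1)^2$. Since
$\Lambda^2=(\Lambda-1)^2+2\Lambda-1$,
\[
E_s\ \ge\ 4ma_s+2^{-s}\sum_{v\in A_s}\Lambda(v)^2\ \ge\ 4ma_s+V_s+1-2a .
\]
If $a\ge\Delta^2/8$, choose $s$ with $a_s\ge a/m$, and (\ref{gain}) follows.
Otherwise choose $s=m$. By the Cauchy--Schwarz inequality
$\Delta\le a+\sqrt{V_m}$. So $V_m\ge(7\Delta/8)^2$, and (\ref{gain}) follows
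again.

Now put $\epsilon=\Delta^2/(2000m^3)$. For $1\le s\le m$ and $\beta\in B$,
experiment $(s,\beta)$ prepares a flag qubit, $m$ coins and a key register in
the state
\[
\sqrt{1-\epsilon}\,\ket0\ket{+^m}\ket{0^n}
+\sqrt\epsilon\,2^{-n/2}\sum_k\ket1\ket{G(k)}\ket k .
\]
It measures the first $s$ coins and draws a setting $r$ uniformly from $[0,1]$.
Controlled by the flag, it rotates a fresh qubit so that outcome 1 has
probability $r$ for flag 0 and probability $\beta$ for flag 1. It measures this
qubit and accepts on 1. Let $D$ be the acceptance probability for $\beta=1$
minus that for $\beta=0$. Under the Born rule $D=\epsilon$.

Consider the threshold law, with $s$ as in (\ref{gain}). After outcomes $v$,
flag 1 has weight
\[
w(v)=\frac{\epsilon\Lambda(v)}{1-\epsilon+\epsilon\Lambda(v)},
\]
and the Born probability of the next coin is within $w(v)/2$ of $\frac12$. If
$\Lambda(v)<4m$, this deviation is at most $2m\epsilon$. Let $F$ be the event
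that some $u_t$ with $t\le s$ is within $2m\epsilon$ of $\frac12$, or that
$u_{s+1}$ is within $8m\epsilon$ of 0 or 1. Then $\Pr[F]\le20m^2\epsilon$.

Suppose $T\ge s$ and $F$ does not occur. By induction the outcomes are
$g_{1:s}$. Also $\Lambda(g_{1:s})<8m$, so the final weight $w$ satisfies
\[
\epsilon\Lambda(g_{1:s})-64m^2\epsilon^2\le w\le8m\epsilon .
\]
For any fixed thresholds the contribution to $D$ is
$\Pr_r[(1-w)r\le u_{s+1}<(1-w)r+w]$. It is never negative, and it is at least
$w$ when $w\le u_{s+1}\le1-w$. Therefore
\[
D\ \ge\ \epsilon\,\big(E_s-8m\cdot20m^2\epsilon-64m^2\epsilon\big)
\ \ge\ \epsilon\,(1+\Delta^2/8).
\]
So one of the experiments $(s,0)$ and $(s,1)$ deviates from its Born value by
at least $\epsilon\Delta^2/16$. Drawing $r$ with $O(\log(m/\Delta))$ digits
preserves half of this.
\EndProof

\section{Exposing All Bounded Laws}
\label{general}

{\bf ECHO} relies on the fact that a small change of $p_t$ rarely changes the
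outcome. A law that hashes the digits of $p_t$ into its key destroys this
property. We will therefore build a state in which a bounded law sees nothing
but fair coins until it has tossed all of them. By then a hidden register holds
a program for the tosses, and (L3) forces the law to disclose it.

\subsection{Sealed States}

We use Shor's code \cite{Sho95} with $b+1$ groups of $b+1$ qubits. It encodes
$\ket x$, for $x\in B$, as the block
\[
\ket{\bar x}=\Big(\frac{\ket{0^{b+1}}+(-1)^x\ket{1^{b+1}}}{\sqrt2}\Big)^{\otimes(b+1)} .
\]
Let $P$ be a Pauli operator of weight at most $b$ on a block. Then
$\bra{\bar x}P\ket{\bar x'}=\gamma(P)\langle x|x'\rangle$. Here $\gamma(P)=1$
if $P$ consists of $Z$'s only, with an even number in every group, and
$\gamma(P)=0$ otherwise. Indeed, $P$ misses some group, which makes the
off-diagonal terms vanish, and $P$ cannot flip a whole group. Multiplying over
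blocks, the qubitwise encoding $\rm Enc$ satisfies
\begin{equation}
{\rm Enc}^\dagger\,P\;{\rm Enc}=\gamma(P)\,I
\label{code}
\end{equation}
for every $P$ of weight at most $b$, with $\gamma$ given by the same rule.

\begin{definition}[Sealing]
Let $\sum_{y\in B^M}\ket y\ket{\psi_y}$ be a state of $M$ coin qubits and some
other qubits. To {\em seal} it, copy the coins by CNOT gates, add zeros until
there are $q$ qubits besides the coins, and encode these $q$ qubits. The result
is
\[
\sum_{y\in B^M}\ket y\otimes{\rm Enc}\big(\ket y\ket{\psi_y}\ket{0\ldots0}\big).
\]
\end{definition}

The numbers $M$ and $q$ will be fixed before any settings are drawn. Suppose
the first $t$ coins of a sealed state have been measured, with outcomes $v$.
Let $\pi_v$ be the distribution $y\mapsto\|\psi_y\|^2$, conditioned on the
prefix $v$. Write a Pauli operator of weight at most $b$ as $P_1\otimes P_2$,
where $P_1$ acts on the coins. By (\ref{code}) and the orthogonality of the
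copies,
\begin{equation}
\langle P_1\otimes P_2\rangle=\gamma(P_2)\sum_y\pi_v(y)\bra yP_1\ket y .
\label{view}
\end{equation}
The {\em ideal answer} is the value of (\ref{view}) when $\pi_v$ is uniform on
the extensions of $v$. It lies in $\{-1,0,1\}$ and is easy to compute from $v$
and the question.

\begin{definition}[Ideal tosses]
For $k\in B^n$, let $G(k)\in B^M$ be the outcomes that program $k$ names for
coins $1,\ldots,M$ when it receives ideal answers. If it exceeds its time bound
or makes an illegal request, fill the rest of $G(k)$ with zeros.
\end{definition}

A circuit for $G$ can be constructed in time polynomial in $n,b,\tau,M$ and
$\log q$.

\begin{lemma}
\label{blind}
Let an $(n,b,\tau)$-bounded law start a trial in state $k^*$, and put
$y^*=G(k^*)$. Suppose the first measurements of the trial are those of coins
$1,\ldots,M$ of a sealed state. Suppose also that, for every proper prefix $v$
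of $y^*$, $\pi_v$ has total variation distance less than $2^{-b-2}$ from
uniform. Then the outcomes are $y^*$.
\end{lemma}

\Proof Assume inductively that all answers so far were ideal, so that the
outcomes form a prefix $v$ of $y^*$. By (\ref{view}), every expectation the law
can ask for differs from its ideal answer by less than $2^{-b-1}$. The ideal
answer is an integer, so each permitted rounding returns it exactly. The next
outcome is therefore the next bit of $y^*$.
\EndProof

\subsection{Editing Exponentially Small Amplitudes}

We want to attach a key to each string $G(k)$ without making that string more
probable than the others. This means removing the amplitude it already has and
putting a new one in its place. The amplitudes concerned are so small that
first-order perturbation theory does this accurately. The construction combines
two familiar devices, linear combination of unitaries \cite{CW12} and averaging
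by a reflection as in dynamical decoupling \cite{VKL99}.

\begin{lemma}
\label{edit}
Let a circuit compute, from $w\in B^\ell$, a sign $\sigma(w)\in\{-1,0,1\}$ and
strings $y(w)\in B^m$ and $z(w)\in B^r$. Let $0\le\nu\le\ell$ be an integer.
With polynomially many gates and no measurements one can prepare a state within
distance $2^{2\ell+2-m}$ of the vector
\[
2^{-m/2}\Big(\sum_{y\in B^m}\ket y\ket{0^r}
+2^{-\nu}\sum_{w\in B^\ell}\sigma(w)\ket{y(w)}\ket{z(w)}\Big),
\]
extended by work qubits in state zero.
\end{lemma}

\Proof Write the target as $\xi+f$, where $\xi=\ket{+^m}\ket{0^r}$. The operator
\[
V_w=X^{y(w)}H^{\otimes m}X^{y(w)}\otimes X^{z(w)}
\]
is Hermitian and unitary, and $V_w\xi=\ket{y(w)}\ket{z(w)}$. Add a register in
state $\chi=\ket{+^\ell}$, and define
\[
V=\sum_w\sigma(w)V_w\otimes\ket w\bra w,\qquad
R=I\otimes\big(2\ket\chi\bra\chi-I\big).
\]
Then $V$ is Hermitian and $\|V\|\le1$.

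We can apply $e^{-i\lambda V}$ as follows. Compute $\sigma(w),y(w),z(w)$. With
one more qubit in state $\ket+$ as control, apply $V_w$. Apply
$e^{-i\lambda\sigma(w)X}$ to the control qubit, apply the controlled $V_w$
again, and uncompute. On an eigenvector of $V_w$ with eigenvalue $\pm1$, the
control qubit becomes $\ket\pm$, acquires the phase
$e^{\mp i\lambda\sigma(w)}$, and returns to $\ket+$.

Hence we can apply
\[
U(\lambda)=R\,e^{-i\lambda V}R\,e^{-i\lambda V}
=e^{-i\lambda RVR}\,e^{-i\lambda V}.
\]
Its second derivative in $\lambda$ has norm at most 4, so
\[
\|U(\lambda)-I+i\lambda(V+RVR)\|\le2\lambda^2 .
\]
Since $R$ fixes $\xi\otimes\chi$,
\[
(V+RVR)(\xi\otimes\chi)=(I+R)V(\xi\otimes\chi)
=2^{1-\ell}\sum_w\sigma(w)\ket{y(w)}\ket{z(w)}\otimes\chi .
\]
Choose $\lambda=2^{\ell-1-\nu-m/2}$. Then $U(\lambda)(\xi\otimes\chi)$ is
within $2^{2\ell-1-m}$ of $(\xi-if)\otimes\chi$.

Next apply the unitary that fixes $\xi$ and multiplies its orthogonal
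complement by $i$. This is efficient because $\xi$ is a product state. It maps
$\xi-if$ to
\[
\xi+f-(1+i)\langle\xi|f\rangle\,\xi,
\]
and $|\langle\xi|f\rangle|\le2^{\ell-m}$. Finally, Hadamard gates return $\chi$
to zero. The total error is at most
$2^{2\ell-1-m}+\sqrt2\,2^{\ell-m}\le2^{2\ell+1-m}$.
\EndProof

The spare factor 2 in the statement leaves room to use a fixed finite gate set.
By the Solovay--Kitaev theorem \cite{NC00}, a one-qubit gate can be
approximated within $\epsilon$ by a number of such gates that is polynomial in
$\log(1/\epsilon)$.

\subsection{Algorithm TRAP}

For later use we allow the hidden register to receive more than a key.

\begin{definition}[Payloads]
A {\em payload} is a family of vectors
\[
\alpha_k=2^{-\nu}\sum_{x\in B^{\ell_0}}\sigma(k,x)\ket{z(k,x)},\qquad k\in B^n,
\]
where $0\le\nu\le\ell_0$, a given circuit computes $\sigma(k,x)\in\{-1,0,1\}$
and $z(k,x)\in B^r$, every $z(k,x)$ begins with 1, and
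$\big|\,\|\alpha_k\|^2-1\big|\le2^{-b-6}$. The first of the $r$ qubits is the
{\em flag}.
\end{definition}

One difficulty remains. Many programs produce the same tosses, and the old
amplitude must be removed exactly once. We thin out the programs by random
hashing, following Valiant and Vazirani \cite{VV86}. Put
\[
\ell=n+\ell_0+1,\qquad L=2\ell+2b+12,\qquad M=(2n+1)L .
\]

\begin{quote}
Algorithm {\bf TRAP}:

{\bf 1.} Draw the settings uniformly: $j\in\{1,\ldots,2n\}$,
$h\in\{1,\ldots,n+1\}$, a binary $h\times n$ matrix $A$, and $a\in B^h$. Put
$m=(j+1)L$ and ${\cal K}=\{k\in B^n:Ak=a \bmod 2\}$. For $y\in B^m$ let
${\cal K}_y=\{k\in{\cal K}:G(k)_{1:m}=y\}$ and $c(y)=|{\cal K}_y|$.

{\bf 2.} On the first $m$ coins and an $r$-qubit register, prepare the
approximation given by Lemma \ref{edit} to
\begin{equation}
2^{-m/2}\sum_{y\in B^m}\ket y\,\phi_y,\quad
\phi_y=(1-c(y))\ket{0^r}+\sum_{k\in{\cal K}_y}\alpha_k .
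\label{target}
\end{equation}
Put the other $M-m$ coins in state $\ket+$.

{\bf 3.} Seal the state. Measure coins $1,\ldots,M$. Undo the encoding.
\end{quote}

The numbers $c(y)$ are never computed. To apply Lemma \ref{edit}, let $w$
consist of $k$, $x$ and one more bit, and let $y(w)=G(k)_{1:m}$. For
$k\notin{\cal K}$ the sign is 0. For $k\in{\cal K}$, one value of the extra bit
supplies the terms of $\alpha_k$. The other supplies $2^\nu$ terms with sign
$-1$ and $z=0^r$.

The number of qubits to be encoded depends on $q$ only through $\log q$. So one
polynomially large $q$ serves for all settings. Thus {\bf TRAP} has size
polynomial in $n,b,\tau$ and the size of the payload circuit. The function $G$
does not depend on the settings.

\begin{lemma}
\label{trap}
Write the state prepared on the first $m$ coins, the register and the work
qubits as $2^{-m/2}\sum_y\ket y\,\phi'_y$.
\begin{description}
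\item[(a)] For all settings and all $y$, $\|\phi'_y-\phi_y\|\le2^{-2b-10}$. If
the first $m$ outcomes are $y$, then {\bf TRAP} leaves the register and the
work qubits in the state $\phi'_y/\|\phi'_y\|$.
\item[(b)] Under any $(n,b,\tau)$-bounded law, for every $k^*$, the first $m$
outcomes $y$ satisfy $c(y)=1$ with probability at least $1/(32(n+1))$ over the
settings.
\end{description}
\end{lemma}

\Proof (a) By Lemma \ref{edit}, $\|\phi'_y-\phi_y\|\le2^{2\ell+2-m/2}$, and
$m\ge2L$. The second claim follows from the form of a sealed state.

(b) Let $y^*=G(k^*)$. Let $S_j$ be the set of $k$ with
$G(k)_{1:jL}=y^*_{1:jL}$, and let $N_j=|S_j|$. Call the settings {\em good} if
${\cal K}\cap S_j$ has exactly one element and this element lies in $S_{j+1}$.

{\em Good settings are frequent.} We have
$2^n\ge N_1\ge\cdots\ge N_{2n+1}\ge1$. So fewer than $n$ values of $j$ have
$N_j>2N_{j+1}$, and $N_{j+1}\ge N_j/2$ holds with probability at least $1/2$.
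Given $j$, we have $2N_j\le2^h<4N_j$ with probability $1/(n+1)$. Suppose both
hold. The events $k\in{\cal K}$ are pairwise independent and have probability
$2^{-h}$. A given $k\in S_{j+1}$ is therefore the only element of
${\cal K}\cap S_j$ with probability at least
$2^{-h}(1-N_j2^{-h})\ge2^{-h-1}$. These events are disjoint, and their total
probability is at least $N_{j+1}2^{-h-1}\ge1/16$. Hence the settings are good
with probability at least $1/(32(n+1))$.

{\em Good settings make the coins look fair.} Put $\omega(y)=\|\phi'_y\|^2$ and
$\eta=2^{-b-6}$. If $c(y)\le1$, then $\phi_y$ is either $\ket{0^r}$ or one of
the $\alpha_k$. If $c(y)\ge2$, then $\|\phi'_y\|\le3c(y)$. Using (a) and
$\sum_yc(y)\le2^n$, we get for all settings
\begin{equation}
|\omega(y)-1|\le2\eta\ \mbox{ if } c(y)\le1,\qquad
\sum_{y:\,c(y)\ge2}\max(\omega(y),1)\le9\cdot4^n .
\label{weights}
\end{equation}

Now let the settings be good, and let $v=y^*_{1:t}$ with $t<m$. Write
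${\rm av}$ for the average over all $y\in B^m$ that extend $v$. If $t\le m-L$,
there are at least $2^L$ such $y$, so
\[
{\rm av}\,|\omega-1|\le2\eta+9\cdot2^{2n-L}\le3\eta .
\]
If $t>m-L=jL$, every such $y$ has ${\cal K}_y\subseteq{\cal K}\cap S_j$. Then
$c(y)\le1$, and the same bound holds. With $\bar\omega={\rm av}\,\omega$, the
total variation distance of $\pi_v$ from uniform is
\[
\tfrac12\,{\rm av}\,|\omega/\bar\omega-1|
\le\tfrac12\big(|1-\bar\omega|+{\rm av}\,|\omega-1|\big)\le3\eta<2^{-b-2}.
\]
The last $M-m$ coins are uniform and independent of the others, so for $t\ge m$
the distance is zero. By Lemma \ref{blind} the outcomes are $y^*$. Since the
settings are good, $c(y^*_{1:m})=1$.
\EndProof

\subsection{No Bounded Law Can Hide}

A {\em detection trial} runs {\bf TRAP} with the payload
$\alpha_k=\ket1\ket k$. Here $\ell_0=\nu=0$, so $L=2n+2b+14$ and
$m\ge4n+4b+28$. The trial then measures the flag and the $n$ key qubits,
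obtaining a key $k$. It {\em succeeds} if $G(k)_{1:m}$ equals the first $m$
coin outcomes. A success thus exhibits an $n$-bit program for more than $4n$
observed tosses, and a classical computer can check it.

\begin{theorem}[Main Theorem]
\label{main}
The detection trial depends only on $n,b,\tau$. It has size polynomial in these
numbers and makes $O(n(n+b))$ measurements.
\begin{description}
\item[(a)] Under every $(n,b,\tau)$-bounded law it succeeds with probability at
least $1/(32(n+1))$ over the settings. Among $32(n+1)s$ trials, at least one
succeeds with probability at least $1-e^{-s}$.
\item[(b)] Under the Born rule each trial succeeds with probability at most
$4^{-n}$, whatever its settings.
\end{description}
\end{theorem}

\Proof There are $M+n+1$ measurements, and the size was bounded above.

(a) By Lemma \ref{trap}(b), with the stated probability the outcomes $y$ have
${\cal K}_y=\{k\}$ for some $k$. Then $\phi_y=\ket1\ket k$. By Lemma
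\ref{trap}(a), all other contents of the register have total Born probability
at most
\[
\Big(\frac{2^{-2b-10}}{1-2^{-2b-10}}\Big)^2<2^{-b}.
\]
Projecting on a correct bit does not increase this probability. So (L3) forces
the law to name the bits of $1k$ one after another, and the trial succeeds.
By (L1) the bound also holds conditionally on all earlier trials, which gives
the second claim.

(b) Success requires $y$ to be one of at most $2^n$ strings $G(k)_{1:m}$. The
Born probability of $y$ is $2^{-m}\omega(y)$. By (\ref{weights}), these strings
together have probability at most $2^{-m}(2\cdot2^n+9\cdot4^n)\le4^{-n}$.
\EndProof

The program found agrees with the law on the first $m$ tosses. It need not be
$k^*$ itself, which may contain code that was never run.

Where would independent settings come from in a deterministic universe? If the
law is not disturbed between trials, almost any fixed list of settings will do.

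\begin{corollary}
Consider $(n,b,\tau)$-bounded laws whose behavior in all trials is determined
by their initial $n$-bit program and the inputs described in (L2). Draw
settings for $64n(n+1)$ detection trials. With probability at least
$1-e^{-n}$, this one list produces a success against every such law.
\end{corollary}

\Proof Apply Theorem \ref{main}(a) with $s=2n$, and sum over at most $2^n$ laws.
\EndProof

\section{Consequences for Physics}
\label{physics}

\subsection{Counting in Polynomial Time}

A bounded law can be made to deliver any payload, including one whose
amplitudes encode the solution of a hard problem.

\begin{theorem}
\label{count}
Given $n,b,\tau$ and a Boolean circuit $C$, one can construct an experiment
that, under every $(n,b,\tau)$-bounded law, outputs the number of inputs
accepted by $C$. It never errs. Its expected size, over the settings, is
polynomial in $n,b,\tau$ and $|C|$.
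\end{theorem}

\Proof Let $C$ have $\kappa$ input bits and accept $N$ inputs. We maintain an
interval $[J,J+W]$ that contains $N$, starting with $[0,2^\kappa]$. Put
\[
\zeta=\frac{N-J}{W},\qquad
\beta_0=\cos\frac{\pi\zeta}2,\qquad
\beta_1=\sin\frac{\pi\zeta}2,\qquad s=16b+65 .
\]
Consider the unit vector
\[
\alpha^\circ=\sum_{x\in B^s}\beta_{x_1}\cdots\beta_{x_s}\,
\ket1\ket{{\rm maj}(x)}\ket x,
\]
where ${\rm maj}$ is the majority bit. We call this bit the {\em answer}.
Answer 1 is {\em wrong} if $\zeta<1/3$, and answer 0 is wrong if $\zeta>2/3$.
In these cases $\beta_1^2<1/4$ or $\beta_0^2<1/4$, respectively. By Hoeffding's
inequality, the part of $\alpha^\circ$ with a wrong answer has squared norm at
most $e^{-s/8}$, and hence norm at most $2^{-b-4}$.

We approximate $\alpha^\circ$ by a payload. Replace cosine and sine by Taylor
polynomials of degree $O(s)$. Expand each coordinate in powers of $N$, and
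round the coefficients to polynomially many binary digits. Since
$N\le2^\kappa$, this gives a vector $\alpha$ with
$\|\alpha-\alpha^\circ\|\le2^{-b-8}$. Its coordinates have the form
$2^{-\nu}\sum_de_d(x)N^d$. The degree and $\nu$ are polynomially bounded, and
the integers $e_d(x)$ are computable in polynomial time without knowing $N$.

Such a sum is a signed count, as in the theory of gap-definable functions
\cite{FFK94}. The term $e_d(x)N^d$ counts, with the sign of $e_d(x)$, the pairs
consisting of a nonnegative integer below $|e_d(x)|$ and a $d$-tuple of inputs
accepted by $C$. Code $x$, $d$ and such a pair by a string of fixed polynomial
length $\ell_0\ge\nu$, and give sign 0 to all other strings. This shows that
$\alpha_k=\alpha$ is a payload.

Run {\bf TRAP} with this payload. Measure the flag, and if it is 1, measure the
answer. For any settings and any outcomes $y$ we have
$\phi_y=(1-c)\ket{0^r}+c\alpha$, where $c=c(y)$. By Lemma \ref{trap}(a),
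$\|\phi'_y\|\ge0.98\max(c,1)$. The part of $\phi'_y$ with flag 1 and a wrong
answer has norm at most
\[
c\,(2^{-b-4}+2^{-b-8})+2^{-2b-10}.
\]
Its Born probability is therefore less than $2^{-2b}$. By (L3), two successive
outcomes have joint probability at least $2^{-2b}$. So a wrong answer never
appears.

If $c=1$, flag 0 has probability less than $2^{-b}$, and an answer does appear.
By Lemma \ref{trap}(b) this takes at most $32(n+1)$ trials on average. On
answer 0, replace the interval by $[J,J+2W/3]$. On answer 1, replace it by
$[J+W/3,J+W]$. After $O(\kappa)$ answers its length is less than 1, and $N$ is
determined.
\EndProof

\subsection{Signals Without a Carrier}

\begin{theorem}
\label{signal}
Prepare the sealed state of a detection trial. Give the coins to Alice and all
other qubits to Bob, at any distance. Alice either measures her coins in order
or does nothing. Bob undoes the encoding and measures the flag. Suppose an
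$(n,b,\tau)$-bounded law governs the trial and handles Alice's measurements, if
any, before Bob's. If Alice does nothing, Bob never sees 1. If she measures, he
sees 1 with probability at least $1/(32(n+1))$ over the settings.
\end{theorem}

\Proof The part of (\ref{target}) with flag 1 has squared norm
$|{\cal K}|2^{-m}\le2^{n-m}$. If Alice does nothing, flag 1 therefore has Born
probability at most $(2^{(n-m)/2}+2^{2\ell+2-m})^2<2^{-b}$, and (L3) excludes
it. If she measures, the proof of Theorem \ref{main}(a) applies.
\EndProof

Repetition makes this channel reliable. If the law orders measurements by the
time of some inertial frame, the signal can outrun light in that frame.

\subsection{Which Generators Can Still Hide?}

{\bf Slow generators.} Our experiments evaluate the generator, so they must be
able to afford its running time. A standard sampling argument shows that this
cannot be avoided. A short key alone does not lead to detection.

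\begin{lemma}
Fix a finite gate set with algebraic entries. From $s$ and a rational
$0<\epsilon<1$ one can compute a family of threshold laws, indexed by keys of
$O(\log(s/\epsilon))$ bits, with the following property. For a uniform key,
every experiment given by a circuit of size at most $s$ accepts with
probability within $\epsilon$ of its Born value.
\end{lemma}

\Proof Take independent thresholds, uniform on the odd multiples of $2^{-j}$ in
$(0,1)$, where $2^{-j}\le\epsilon/(2s)$. They reproduce each Born probability
within $2^{-j}$, and hence each acceptance probability within $\epsilon/2$.
There are $2^{O(s\log s)}$ experiments. By Hoeffding's inequality and a union
bound, some list of $O(\epsilon^{-2}s\log s)$ threshold sequences adds an error
of at most $\epsilon/2$ for all of them. All the probabilities involved are
algebraic, so exhaustive search finds such a list.
\EndProof

\noindent
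Thus it is the speed of the generator, the special prediction of Schmidhuber's
speed prior, that makes his proposal testable.

\medskip\noindent
{\bf Laws of unlimited resolution.} Section \ref{general} does not cover a law
that responds to arbitrarily small changes of the state, or to correlations of
arbitrarily many qubits. Bohmian mechanics is of this kind. Nor does it cover a
law that reads the settings. Theorems \ref{echo} and \ref{defect} do allow
exact comparisons, but only with thresholds.

\medskip\noindent
{\bf Long descriptions.} Everything the law uses during a trial, apart from the
inputs in (L2), counts towards $n$. If the rest of the universe feeds it enough
information during the trial to make the outcomes statistically random, our
tests have nothing to find. A null result excludes given values of $n,b,\tau$.
It does not exclude determinism as such.

\subsection{Relation to Previous Work on Pseudorandom Outcomes}

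The hypothesis tested here and the question of self-defense come from
\cite{Sch00}. Yurtsever \cite{Yur00} argued that compressible quantum outcomes
would permit faster-than-light communication. The closest rigorous results that
we know are those of Bendersky et al. They showed that mixtures prepared by an
algorithm can be told from truly random ones \cite{Ben16}. They also showed
that deterministic models of nonlocal correlations with a known computable time
bound permit signaling \cite{Ben17}. These procedures work by enumerating
programs, so their cost is exponential in program length in the worst case.
Theorems \ref{main} and \ref{signal} achieve polynomial cost in our model, at
the price of a quantum computer.

A quantum computer applied to recorded outcomes would not be enough in general.
Black-box search among $2^n$ keys needs $\Omega(2^{n/2})$ queries
\cite{BBBV97}. That bound assumes the Born rule, which is exactly what a
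pseudorandom universe gives up. Our algorithms break no cipher in a universe
that obeys it.

Assuming secure generators, Tsurumaru et al.\ \cite{Tsu23} prove that every
efficiently classically simulable source has an efficient pseudorandom
impostor. {\bf ECHO} is such a source, since one can draw the key first. There
is no conflict, because the impostor is chosen after the experiment and is
tailored to it. In our theorems the bounds on the law come first, and the
experiment is chosen afterwards.

Certified randomness from a single device \cite{BCMVV18} rests on a
cryptographic assumption and on a bound for the computing power of the whole
device. It gives no guarantee against a universe that can afford to compute the
entire wave function. We place no bound on that computation, only on the rule
that picks outcomes.

Other changes to quantum theory are known to yield signaling or great
computational power. Examples are nonlinear evolution \cite{AL98},
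postselection \cite{Aar05}, and Bohmian matter with a known nonequilibrium
distribution \cite{Val02}. In the present case evolution is linear, and the
observers have no postselection and no knowledge of the hidden state. If
generators secure against quantum computers exist, the noise may even pass
every efficient test applied to it as data.

\section{Concluding Remarks}

In an efficient classical simulation a secure generator can safely replace
random bits, because the simulated observers are themselves an efficient test.
This reasoning fails for collapse. The simulator has to condition the wave
function on its own choices, and that is in general an exponentially expensive
computation. The observers can arrange for this computation to be a search for
the simulator's key.

For bounded laws and ideal quantum computers, this settles the two questions
raised in the introduction. Detection takes polynomial time, and self-defense
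is impossible. It also gives a reason to doubt that such a law, with feasible
$n,b,\tau$, governs our universe, since $\#P$ problems would then be physically
feasible. Two questions remain open. Can a short and fast law hide if it may
read Born probabilities to unlimited precision? And how well does {\bf ECHO}
perform on a noisy device whose faults are chosen by the same generator?

\end{document}
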